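# The degree needed for $k$-step replica symmetry breaking in spherical spin glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider spherical mixed spin glasses whose interactions have degrees between $p\ge 3$ and $s$. Without external field, we show that the smallest $s$ for which some such model has $k\ge2$ levels of replica symmetry breaking is of order
$$k\,p\log p+k^2p\sqrt{\log p},$$
with universal constants, at zero and at positive temperature. The lower bound covers both $k$-RSB and $k$-FRSB phases, and its order is attained by $k$-RSB models. If an external field may be chosen together with the mixture, the order is $k^2p$.

## 1. Introduction and main results

For integers $2\le p\le s$, let $\mathcal M(p,s)$ be the set of nonzero polynomials
$$\xi(x)=\sum_{j=p}^s c_jx^j,\qquad c_j\ge0 .$$
The spherical model with mixture $\xi$ and external field $h\geq 0$ has Hamiltonian $H_N(\sigma)+h\sum_i\sigma_i$ on the sphere of radius $\sqrt N$ in $\mathbb R^N$. Here $H_N$ is the centered Gaussian field with
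$$\mathbb E H_N(\sigma^1)H_N(\sigma^2)=N\xi\big(\sigma^1\cdot\sigma^2/N\big).$$
The $p+s$ model is the case in which only $c_p$ and $c_s$ may be nonzero.

Let $\mathcal K$ be the set of finite measures $\nu(dx)=\gamma(x)\mathbf 1_{[0,1)}(x)dx+\Delta\delta_1(dx)$, with $\Delta>0$ and $\gamma$ nonnegative, nondecreasing and right-continuous. By [5, Theorem 1], the limiting ground state energy is the minimum over $\mathcal K$ of
$$\mathcal Q(\nu)=\frac12\Big(\int_0^1(\xi'(x)+h^2)\,\nu(dx)+\int_0^1\frac{dx}{\nu([x,1])}\Big).$$
The unique minimizer is the Parisi measure at inverse temperature $\beta=\infty$. For $\beta<\infty$, the Parisi measure is the probability measure $\mu$ that minimizes the Crisanti–Sommers functional [7, 10]. It depends only on $(\beta^2\xi,\beta h)$, and its support lies in $[0,1)$.

If $\beta<\infty$, put $\mathcal S=\operatorname{supp}\mu$. If $\beta=\infty$, put $\mathcal S=\operatorname{supp}\rho\cup\{1\}$, where $\rho([0,x])=\gamma(x)$.

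**Definition.** A *gap* is a bounded component of $\mathbb R\setminus\mathcal S$. The model has *$k$ levels* if its Parisi measure has exactly $k$ gaps. It is *$k$-RSB* if $\mathcal S$ consists of $k+1$ points.

Thus the $k$-RSB and $k$-FRSB phases of [3, 11] have $k$ levels.

Auffinger and Zhou [3] classified the $p+s$ model at $\beta=\infty$, $h=0$. For $p\ge3$ there are at most two levels, and the second appears only if $s$ is sufficiently large compared with $p$. We ask how far this can be extended when all degrees between $p$ and $s$ are available: how large must $s$ be for $k$ levels to occur? Set
$$D(k,p)=k\,p\log p+k^2p\sqrt{\log p}.$$
Our first result is a lower bound on $s$.

**Theorem 1.** *There is a universal $c>0$ with the following property. Let $3\le p\le s$, $\xi\in\mathcal M(p,s)$, $\beta\in(0,\infty]$ and $k\geq2$. If the model has at least $k$ levels, then*

*(i) $s\ge c\,D(k,p)$ if $h=0$;*

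*(ii) $s\ge c\,k^2p$ for any $h\ge0$.*

The next theorem shows that both bounds have the right order, jointly in $k$ and $p$.

**Theorem 2.** *There is a universal $C$ with the following property. Let $p\ge3$, $k\ge2$ and $\beta\in(0,\infty]$.*

*(i) If $s\ge C\,D(k,p)$, then some $\xi\in\mathcal M(p,s)$ is $k$-RSB at inverse temperature $\beta$ with $h=0$.*

*(ii) If $s\ge Ck^2p$, then some $\xi\in\mathcal M(p,s)$ is $k$-RSB at inverse temperature $\beta$ for some $h>0$.*

**Corollary 3.** *Let $K_\beta(p,s)$ be the largest number of levels over $\xi\in\mathcal M(p,s)$ with $h=0$. Let $K^*_\beta(p,s)$ be the largest number over $\xi\in\mathcal M(p,s)$ and $h\ge0$. Uniformly in $3\le p\le s$ and $\beta\in(0,\infty]$,*
$$K_\beta(p,s)\asymp1+\min\Big\{\frac{s}{p\log p},\ \frac{\sqrt{s/p}}{(\log p)^{1/4}}\Big\},\qquad K_\beta^*(p,s)\asymp\sqrt{s/p}.$$

*Remark 1.* We do not normalize $\xi(1)$. With the normalization $\xi(1)=1$, the positive temperature case of Theorem 2 gives a $k$-RSB phase at some finite $\beta$.

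*Remark 2.* The assumption $p\ge3$ cannot be removed from Theorem 1. With a quadratic term, degree $2k+1$ suffices for $k$-RSB; see Example 2.

For the second level at zero temperature, the intermediate degrees give no gain at all. Hence the 1-RSB criterion of [3, Theorem 2] applies to the whole of $\mathcal M(p,s)$.

**Proposition 4.** *Let $3\le p\le s$, $\beta=\infty$ and $h=0$. Every $\xi\in\mathcal M(p,s)$ is 1-RSB if and only if $\lambda x^p+(1-\lambda)x^s$ is 1-RSB for every $\lambda\in[0,1]$.*

We end this section with earlier work and a description of the method. The phases of the $p+s$ model were predicted by Crisanti and Leuzzi [6]. Auffinger and Zeng [2] proved the existence of 2-RSB phases at zero temperature, and Zhou [11] gave a 3-RSB example. Talagrand [9] had earlier constructed spherical models with arbitrarily many separated overlap regions. For Ising spins, Aronow and Lopatto [1] obtained $k$-RSB for every $k$ by repeatedly adding an interaction of sufficiently high degree.

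The closest upper bounds are the following. Zhou [11] showed that a mixture with $n$ terms has at most $n$ levels at $\beta=\infty$, $h=0$. Jagannath and Tobasco [8], extending an argument of Talagrand [10], controlled the number of levels by the sign pattern of $((\xi'')^{-1/2})''$. On $\mathcal M(p,s)$, counting terms or counting roots by degree gives bounds linear in $s-p$. We know of no earlier bound that is sublinear in $s$, or that depends only on $s/p$.

Our main new step is a rigidity statement, Lemma 7. If many gaps occur at one scale, then many derivatives of $\xi$ are exponentially close to those of a logarithm. This reduces Theorem 1 to a moment problem for the coefficients $c_j$, and Theorem 2 comes from solving the same moment problem. The use of Chebyshev-type test polynomials to obtain square root bounds on an order of contact follows Borwein, Erdélyi and Kós [4].

## 2. The logarithmic mixture and examples

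Throughout, $c$ and $C$ are positive universal constants that may change from line to line. For $m>0$, let
$$\theta=\frac m{1+m},\qquad \pi_j=\frac{\theta^j}{j}\quad(j\ge2),\qquad \Lambda(x)=\sum_{j\ge2}\pi_jx^j=-\log(1-\theta x)-\theta x .$$
Then
$$\Lambda''(x)=\ell(x)^{-2},\qquad \ell(x):=\frac{1+m(1-x)}m. \tag{1}$$
So $(\Lambda'')^{-1/2}$ is affine, which is the degenerate case in [8, Proposition 1.8]. We also need the function
$$\chi(m)=\frac{\int_0^1t(1+mt)^{-2}dt}{\int_0^1(1+mt)^{-2}dt}=\frac{1+m}{m^2}\log(1+m)-\frac1m,$$
known from the 1-RSB equations in [3, 5]. It decreases from $\chi(0)=1/2$ to $0$, and $\chi(m)\sim(\log m)/m$ as $m\to\infty$.

The following informal computation explains $D(k,p)$. The first $k$ moments of $(\pi_j)$ are sensitive to the degrees between $m/k$ and $km$, so imitating them requires $s\gtrsim km$. When $h=0$, the mass $\sum_{j<p}\pi_j\asymp\log p$ has to be moved to degrees at least $p$. This changes the second moment by about $p^2\log p$, which can be compensated only if $m/k\gtrsim p\sqrt{\log p}$. In addition, the first gap forces $m\gtrsim p\log p$.

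**Example 1.** Let $h=0$. By Corollary 3, the largest number of levels among mixtures of degree at most $s$ without quadratic term is of order $\sqrt s$. For large $p$, a second level first becomes possible at $s\asymp p\log p$. The order of the maximal number of levels is then linear in $s$ up to $s\asymp p(\log p)^{3/2}$, and proportional to $\sqrt s$ afterwards.

**Example 2.** Fix $0<q_1<\dots<q_k=1$. Let $\xi$ be the polynomial of degree at most $2k+1$ with the same values and first derivatives as $\Lambda$ at $0,q_1,\dots,q_k$. For $2\le j\le 2k+1$, its coefficients are $\pi_j+O(\theta^{2k+2})$, so they are positive for small $m$. Since $\Lambda^{(2k+2)}>0$, the difference $\Lambda-\xi$ equals $x^2\prod_i(x-q_i)^2$ times a positive continuous function on $[0,1]$. Lemma 9 below, with $\phi=\ell$ and $h=0$, gives a $k$-RSB mixture in $\mathcal M(2,2k+1)$.

Section 3 contains the proofs of Theorem 1 and Proposition 4. Theorem 2 and Corollary 3 are proved in Section 4.

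## 3. Proof of Theorem 1

We first recall the characterization of Parisi measures. For $\nu\in\mathcal K$, or for a probability measure $\mu$ with support in $[0,1)$, set respectively
$$\phi(x)=\nu([x,1])\qquad\text{or}\qquad\phi(x)=\beta\int_x^1\mu([0,t])\,dt .$$
Define $\mathcal S$ as before. The function $\phi$ is concave, nonincreasing, positive on $[0,1)$, and affine on each gap. Let
$$\eta_\phi(x)=\int_0^x\frac{x-t}{\phi(t)^2}\,dt .$$

**Theorem 5** ([5, Theorem 2] for $\beta=\infty$; [8, Theorem 1.1 and Lemma 4.1] for $\beta<\infty$). *The measure defining $\phi$ is the Parisi measure if and only if, for some constant $b$, the function*
$$g(x)=b-h^2x+\eta_\phi(x)-\xi(x) \tag{2}$$
*is nonnegative on $[0,1)$, vanishes on $\mathcal S$, and, when $\beta=\infty$, satisfies $g'(1)=0$.*

For the rest of this section, $p\ge3$, $\xi\in\mathcal M(p,s)$, and $\phi$ corresponds to the Parisi measure. Using right derivatives, put
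$$u=(\xi'')^{-1/2},\qquad \kappa=-\phi'/\phi,\qquad \mathfrak m(x)=x\kappa(x).$$
Both $\kappa$ and $\mathfrak m$ are nondecreasing. At $q\in\mathcal S\setminus\{0\}$ we have $g(q)=g'(q)=0\le g''(q)$. Therefore
$$u(q)\ge\phi(q). \tag{3}$$
Since $b=g(0)\ge0$, we also have
$$\xi(q)\ge\eta_\phi(q),\qquad \xi'(q)=\eta_\phi'(q)\qquad\text{if }h=0. \tag{4}$$

### 3.1. Marking the gaps

The first part of the next lemma is a variant of the rule of signs in [8].

**Lemma 6.** *Every gap $(q,q')$ with $q>0$ contains a point $y$, called its mark, such that*
$$u(y)<\phi(y),\qquad u''(y)\ge0,\qquad \mathfrak m(y)=\frac{y\xi'''(y)}{2\xi''(y)}\in\Big[\frac p6,\frac s2\Big].$$
*If $y<y'$ are marks of different gaps, then $u''$ has a zero in $[y,y')$. If $h=0$, every mark satisfies $\mathfrak m(y)\ge c\,p\log p$.*

*Proof.* The function $g''=\phi^{-2}-\xi''$ has integral zero over the gap. It does not vanish identically there, because $\xi''$ times the square of an affine function cannot be the constant polynomial $1$. So $u<\phi$ somewhere in the gap.

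By (3), the minimum of $u/\phi$ on $[q,q']$ is attained at an interior point $y$. As $\phi$ is affine there, $u''(y)\ge0$ and $u'(y)/u(y)=-\kappa(y)$. This gives the formula for $\mathfrak m(y)$. Its range follows from $p-2\le y\xi'''(y)/\xi''(y)\le s-2$.

The function $u-\phi$ is negative at $y$ and $y'$, and is nonnegative at a point of $\mathcal S$ between them. Hence it is not convex on $[y,y']$. Since $-\phi$ is convex, $u''<0$ somewhere in $(y,y')$. Together with $u''(y)\geq0$, this gives the zero.

Now let $h=0$, $m=\mathfrak m(q)$ and $\psi(t)=\phi(q(1-t))/\phi(q)$. Then $\psi$ is concave on $[0,1]$, $\psi(0)=1$ and $\psi(t)\le1+mt$. For $\lambda\le 1$, the set $\{t:\psi(t)\ge\lambda(1+mt)\}$ is an interval containing $0$. Thus $\psi^{-2}$ is $(1+mt)^{-2}$ times a nondecreasing function. By (4),
$$\frac1p\ge\frac{\xi(q)}{q\xi'(q)}\ge\frac{\eta_\phi(q)}{q\eta_\phi'(q)}=\frac{\int_0^1t\psi(t)^{-2}dt}{\int_0^1\psi(t)^{-2}dt}\ge\chi(m).$$
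It follows that $\mathfrak m(y)\ge m\ge\chi^{-1}(1/p)\ge c\,p\log p$. ∎

### 3.2. Rigidity of a cluster of gaps

**Lemma 7.** *For every $\delta\in(0,1)$ there is $\varepsilon>0$, depending only on $\delta$, such that the following holds. Let $n\ge2$ and $J=4n+3$. Let $y_1<\dots<y_J$ be marks of different gaps, with $\mathfrak m(y_J)\le(1+\varepsilon)\mathfrak m(y_1)$. Let $q$ be the left endpoint of the gap containing $y_2$, let $m=\mathfrak m(q)$, and write*
$$F(t):=\phi(q)^2\,\xi''\big(q(1+t/m)\big)=\sum_{i\geq0}f_it^i.$$
*Then*
$$|f_i-(i+1)|\le\delta^n\qquad(0\le i\le n). \tag{5}$$

*Proof.* Assume $\varepsilon\le1/20$. We use the coordinate $t=\kappa(q)(x-q)$, and write $\tau_i$ for the coordinate of $y_i$. Each function $F_i=F^{(i)}/i!$ is nonnegative and nondecreasing on $[0,\infty)$.

*Step 1: bounds on $F$ and $F'$.* Concavity of $\phi$ gives $1/\kappa(x)\le1/\kappa(q)-(x-q)$ for $x>q$. On $[q,y_J]$ we have $\kappa\le(1+\varepsilon)\kappa(q)$. Hence $\tau_J\le\varepsilon$, and $\phi\geq e^{-(1+\varepsilon)\varepsilon}\phi(q)\ge\phi(q)/2$ on this interval.

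Applying (3) at a point of $\mathcal S$ between $y_{J-1}$ and $y_J$ gives $F(\tau_{J-1})\le4$. By Lemma 6, $F'/F=2\kappa(y_{J-1})/\kappa(q)\le5/2$ at $\tau_{J-1}$, and $F(\tau_2)\ge1$. Consequently,
$$F'\le10\ \text{ and }\ F\ge\tfrac12\ \text{ on }[0,\tau_{J-1}],\qquad F\ge1\ \text{ on }[\tau_2,\tau_{J-1}].$$

*Step 2: bounds on higher derivatives.* Let $U=F^{-1/2}$. The zeros of $U''$ are those of $W=2FF''-3F'^2$. By Lemma 6, we can pick one in each $[\tau_i,\tau_{i+1})$, $2\le i\le J-2$. Call them $z_1>\dots>z_{4n}$. Repeated use of Rolle's theorem gives $z_1=t_0\ge t_1\ge\dots\geq t_{2n-2}$ with
$$W^{(j)}(t_j)=0,\qquad t_j\ge z_{j+1}.$$
Expand $W^{(j)}(t_j)$ by Leibniz's rule. All terms from $2FF''$ are nonnegative, and we keep only $2FF^{(j+2)}$. At $t_j$, this gives
$$2(j+2)(j+1)F\,F_{j+2}\le3\sum_{i=1}^{j+1}i(j+2-i)F_iF_{j+2-i}.$$
Since $i(j+2-i)\le(j+2)(j+1)/2$ and $F(t_j)\ge1$,
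$$F_{j+2}(t_j)\le\sum_{i=1}^{j+1}F_i(t_j)F_{j+2-i}(t_j).$$
Put $t_{-1}=\tau_{J-1}$. The $F_i$ are nondecreasing and the $t_j$ are nonincreasing. By induction, $F_i\le10^i\,\mathrm{Cat}_{i-1}$ on $[0,t_{i-2}]$, where $\mathrm{Cat}_i\le4^i$ are the Catalan numbers. In particular,
$$F_i\le40^i\quad\text{on }I:=[0,z_{2n}],\qquad1\le i\le2n .$$
For $t\in I$, the polynomial $w\mapsto\sum_{i\le2n}F_i(t)w^i$ therefore has real part at least $1/4$ on the disc $|w|\le1/200$. Cauchy's estimate for its power $-1/2$ gives
$$|U^{(2n)}|\le2\,(2n)!\,200^{2n}\quad\text{on }I.$$

*Step 3: comparison with $1-t$.* Let $G(t)=U(t)-(1-t)$. The interval $I$ has length at most $\varepsilon$ and contains $2n+1$ zeros of $G''$. So, for $2\le i\le n$, it contains at least $2n-i$ zeros of $G^{(i)}$. The interpolation remainder formula gives, on $I$,
$$\frac{|G^{(i)}|}{i!}\le2\binom{2n}{i}200^{2n}\varepsilon^{2n-i}\le\varepsilon_1:=2(400^2\varepsilon)^n .$$
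On the gap containing $y_2$ we have $G=(u-\phi)/\phi(q)$. Thus $G$ has two zeros in the closure of that gap, whose coordinates lie in $I$. Both $G$ and $G'$ then vanish somewhere in $I$, so the bound $\varepsilon_1$ also holds for $i=0,1$.

Let $G_n$ be the Taylor polynomial of $G$ at $0$ of degree $n$. For small $\varepsilon$, we have $|G_n|\le2\varepsilon_1\le1/4$ on the disc $|t|\le1/2$. On this disc,
$$\big|(1-t+G_n(t))^{-2}-(1-t)^{-2}\big|\le256\,\varepsilon_1.$$
The first function has Taylor coefficients $f_0,\dots,f_n$ up to order $n$. Hence $|f_i-(i+1)|\le256\cdot2^n\varepsilon_1$ for $i\le n$. This is at most $\delta^n$ if $\varepsilon$ is small in terms of $\delta$. ∎

### 3.3. The moment obstruction

**Lemma 8.** *There is a universal $\delta\in(0,1/2)$ such that, in the setting of Lemma 7 with $n=4d$ and $d\geq1$ an integer,*
$$c\,dp\le m\le s/n .$$
*If $h=0$, then also $m\ge c\,dp\sqrt{\log p}$.*

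*Proof.* The numbers $m^if_i$ are combinations of $\binom{j-2}{i}$, $p\le j\le s$, with nonnegative weights independent of $i$. So $nmf_n\le sf_{n-1}$. By (5), $f_n\ge f_{n-1}>0$, which proves $m\le s/n$.

For the lower bounds, recall that $m\ge\mathfrak m(y_1)\ge p/6\ge1/2$. Define $\theta,\pi_j,\Lambda$ with this $m$. Then
$$\theta^p\ge e^{-6},\qquad\theta\le e^{-1/(3m)}.$$

*Step 1: an inequality for test polynomials.* Let
$$\omega_j=(m\phi(q)/q)^2c_jq^j,\qquad R(x)=\sum_{j\geq 2}(\omega_j-\pi_j)x^j,$$
where $\omega_j=0$ for $j\notin[p,s]$. With $t=m(x-1)$, we have $R''(x)=m^2\big(F(t)-(1-t)^{-2}\big)$. Thus (5) implies
$$\Big|\sum_j(\omega_j-\pi_j)\binom ji\Big|=\frac{|R^{(i)}(1)|}{i!}\le\delta^nm^i\qquad(2\le i\le n).$$
If $h=0$, then $R(1)\ge0$ and $R'(1)\ge0$. This follows from (1), (4) and the concavity bound $\phi(qx)\le\phi(q)(1+m(1-x))$.

Let $P$ be a real polynomial of degree at most $n$ with $P\le0$ on $[p,\infty)$. Assume that either

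(a) $P(0)=P(1)=0$, or

(b) $h=0$ and $0\le P(0)\le P(1)$.

Write $P(j)=\sum_iP_i\binom ji$. Then $P_0R(1)+P_1R'(1)\ge0$ in both cases. Each forward difference $P_i$ is a value of $P^{(i)}$ on $[0,i]$. Cauchy's estimate on a circle of radius $nm$ gives $|P_i|m^i\le\max_{|z|\le3nm}|P(z)|$. Since $\sum_j\omega_jP(j)\le0$, we conclude that
$$\sum_{j\ge2}\pi_jP(j)\le n\,\delta^n\max_{|z|\le3nm}|P(z)|. \tag{6}$$

*Step 2: a localized polynomial.* Let $\Phi$ be the polynomial of degree $d-1$ defined by
$$\Phi(d^2\sin^2v)=\Big(\frac{\sin dv}{d\sin v}\Big)^2.$$
Thus $\Phi(z)=\prod_{i=1}^{d-1}(1-z/r_i)$, with $r_i=d^2\sin^2(\pi i/d)$. Expansion at $v=0$ gives $\sum_i1/r_i\le1/3$. Also $\prod_{i=1}^{d-1}\sin(\pi i/d)=d/2^{d-1}$. These formulas give:

- $0\le\Phi(z)\le\min(1,1/z)$ for $0\le z\le d^2$;
- $\Phi(z)\ge1-z/3$ for $0\le z\le3$;
- $|\Phi(z)|\le\prod_i(2d^2y/r_i)=(8y)^{d-1}/d^2$ for complex $|z|\le d^2y$ and $y\ge1$.

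Suppose that $L>0$ satisfies
$$m\le dL/36. \tag{7}$$
For $t=d^2Ly$ with $y\ge1$, we have $\theta^t\le e^{-12dy}\le(8y)^{-4d}$. Therefore
$$\theta^t\,\Phi(t/L)^4\le\min\{1,(L/t)^4\}\qquad(t>0). \tag{8}$$
Moreover, $|z|\le3nm$ implies $|z|\le d^2L$ and $|z-2|\le d^2L$. On this disc, both $|\Phi(z/L)|^4$ and $|\Phi((z-2)/L)|^4$ are at most $8^n$. We now show that (7) fails for two choices of $L$.

*Step 3: arbitrary field.* Take $L=\alpha p$, with $\alpha\le1/6$, and
$$P(z)=z(z-1)(p-z)\,\Phi\Big(\frac{z-2}L\Big)^4 .$$
This polynomial satisfies (a). The terms $\pi_jP(j)$ with $j\le p$ are nonnegative, and those with $2\le j\le2+L$ sum to at least $cpL^2$. By (8), the terms with $j>p$ have total absolute value at most
$$2L^4\sum_{j>p}(j-2)^{-2}\le6L^4/p.$$
For a small universal $\alpha$, the left side of (6) is therefore at least $cp^3$. The right side is at most $Cnd^6(8\delta)^np^3$. If $\delta$ is small enough, this is a contradiction for every $d\geq1$. Hence $m>\alpha dp/36$.

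*Step 4: zero field.* Take $L=\alpha p\sqrt{\log p}$, with a new small universal $\alpha$. We may assume $L\ge p\ge4$, since Step 3 already gives the assertion for bounded $p$. Let
$$P(z)=\Big(1-\frac{z(z-1)}{p(p-1)}\Big)\Big(1+\frac{2z}L\Big)\Phi\Big(\frac zL\Big)^4 .$$
Then $P(0)=1$ and $P(1)\ge(1+\frac2L)(1-\frac4{3L})\ge1$, so (b) holds. We have $P\ge0$ on $[0,p]$, and $P(j)\ge\frac34(\frac23)^4$ for $2\le j\le p/2$. By (8),
$$\sum_{j\geq 2}\pi_jP(j)\ge c\log p-\frac C{p^2}\sum_{j>p}j\Big(1+\frac jL\Big)\min\Big\{1,\frac{L^4}{j^4}\Big\}\ge(c-C\alpha^2)\log p .$$
Fix $\alpha$ so that the last coefficient is positive. The right side of (6) is at most $Cnd^6(8\delta)^n\log p$. For small $\delta$, this is again a contradiction. Hence $m>\alpha dp\sqrt{\log p}/36$. ∎

*Proof of Theorem 1.* Fix $\delta$ from Lemma 8 and $\varepsilon$ from Lemma 7. Put $r=p\sqrt{\log p}$ in case (i), and $r=p$ in case (ii).

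Choose $k-1$ gaps with positive left endpoints. Group their marks according to the interval $[M,(1+\varepsilon)M)$, $M\in(1+\varepsilon)^{\mathbb Z}$, that contains $\mathfrak m(y)$. We claim that the size $J$ of such a group satisfies
$$J\le C\min\{s/M,\ M/r\}. \tag{9}$$
If $J\ge19$, apply Lemmas 7 and 8 to $16d+3$ of its marks, where $d=\lfloor(J-3)/16\rfloor$. If $1\le J\le18$, then (9) holds because $cr\le M\le s$ by Lemma 6.

Summing (9) over the geometric sequence of values of $M$ gives $k-1\le C\sqrt{s/r}$. Thus $s\ge ck^2r$, which proves (ii).

If $h=0$, only values $M\ge c\,p\log p$ occur. Summing $Cs/M$ over them gives $k-1\le Cs/(p\log p)$. The two bounds together prove (i). ∎

*Proof of Proposition 4.* One implication is immediate. For the other, normalize $\xi(1)=1$. Choose $\xi_\lambda=\lambda x^p+(1-\lambda)x^s$ with $\xi_\lambda'(1)=\xi'(1)$. Convexity of $j\mapsto x^j$ gives $\xi\le\xi_\lambda$ on $[0,1]$.

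Let $\mathcal S=\{q,1\}$, $\phi$ and $g$ belong to $\xi_\lambda$. If $q>0$, then $\phi$ is constant on $[0,q]$. By (3), $g''>0$ on $[0,q)$, which contradicts $g'(0)=g'(q)=0$. So $\mathcal S=\{0,1\}$. The function $g+\xi_\lambda-\xi$ now satisfies the conditions of Theorem 5 for $\xi$, with the same $\phi$. ∎

## 4. The $k$-RSB phase in optimal degree

We say that $\xi\in\mathcal M(p,s)$ is *full* if $c_p,\dots,c_s$ are all positive.

### 4.1. A $k$-RSB criterion

The first lemma reduces the construction to producing nondegenerate zeros of $g$.

**Lemma 9.** *Let $p\geq2$, let $\xi\in\mathcal M(p,s)$ be full, and let $\phi$ and $\mathcal S$ come from some $\nu\in\mathcal K$. Suppose that a function $g$ of the form (2) is nonnegative on $[0,1]$, and that its zero set $Z$ contains $\mathcal S$ and has $k+1$ points. Suppose also that $g'=0<g''$ on $Z$, and that $s\ge p+2|Z\setminus\{0\}|-1$.*

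*Then, for every $\beta\in(0,\infty]$, some mixture in $\mathcal M(p,s)$ is $k$-RSB at inverse temperature $\beta$, in a field that is a positive multiple of $h$.*

*Proof.* For small $\tau>0$, put
$$\phi_\tau(x)=\phi(x)-\tau\sum_{q\in Z\setminus\{1\}}(x-q)_+.$$
This function comes from an element of $\mathcal K$ whose set $\mathcal S$ equals $Z$. Let $H_\tau$ be the Hermite polynomial that matches the values and first derivatives of $x^{-p}(\eta_{\phi_\tau}-\eta_\phi)$ on $Z\setminus\{0\}$. Then $H_\tau\to0$ as $\tau\to0$. So $\xi_\tau=\xi+x^pH_\tau$ lies in $\mathcal M(p,s)$ for small $\tau$.

The function $g_\tau=b-h^2x+\eta_{\phi_\tau}-\xi_\tau$ and its derivative vanish on $Z$. Also $g_\tau\to g$ in $C^2[0,1]$. Thus, for small $\tau$, we have $g_\tau\ge0$ on $[0,1]$ and $g_\tau''(1)>0$. Theorem 5 proves the case $\beta=\infty$.

For finite $\beta$, take $\lambda>1$ close to $1$. Extend $\phi_\tau$ affinely to $[1,\lambda]$, with $\phi_\tau(\lambda)=0$. The extension is concave, and its last slope is $-\beta_0$, where $\beta_0=\phi_\tau(1)/(\lambda-1)$. On $(1,\lambda)$,
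$$g_\tau''\ge\phi_\tau(1)^{-2}-\xi_\tau''(\lambda)>0,$$
so $g_\tau>0$ there.

We can write $\phi_\tau(\lambda x)/\lambda=\beta_0\int_x^1\mu([0,t])dt$, where $\mu$ is a probability measure with support $Z/\lambda$. Apply Theorem 5 with the function $g_\tau(\lambda x)$. It shows that $\mu$ is the Parisi measure of $\xi_\tau(\lambda x)$, in the field $\sqrt\lambda\,h$, at inverse temperature $\beta_0$. To reach $\beta$, multiply the mixture by $(\beta_0/\beta)^2$ and the field by $\beta_0/\beta$. ∎

### 4.2. Matching moments with degrees in $[p,s]$

In this subsection, $n\ge4$ is an integer, $L\geq1$, and
$$m=nL,\qquad T=n^2L,\qquad w(t)=\theta^t(1+t/L)^{-5},\qquad\|P\|=\max_{[0,T]}|P|w .$$
We use the classical inequalities of Markov and Chebyshev. For a real polynomial $Y$ of degree at most $d$, they give
$$\max_{[0,T]}|Y'|\le\frac{2d^2}T\max_{[0,T]}|Y|,\qquad|Y(t)|\le\Big(\frac{4t}T\Big)^d\max_{[0,T]}|Y|\quad(t\ge T).$$

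**Lemma 10.** *There is a universal $C_0\geq1$ such that, if $L\ge C_0p$, every real polynomial $P$ of degree at most $n$ satisfies*

*(i) $\|P\|\le CL^{-1}\sum_{p\le j\le T}|P(j)|w(j)$;*

*(ii) $\max_{[0,L]}|P''|\le CL^{-2}\|P\|$;*

*(iii) $|P(t)|\le(Ct/T)^n\|P\|$ for $t\ge T$.*

*Proof.* We first replace $w$ by a polynomial. On $[0,T]$ we have $0\le t\log(1/\theta)\le n$. So the Taylor polynomial of $\theta^t$ of degree $10n-1$ has error at most $n^{10n}/(10n)!\le e^{-n}/2\le\theta^t/2$.

Let $\mathsf T_n$ be the Chebyshev polynomial. Since $\mathsf T_n(1+2/n^2)\ge3$, the polynomial
$$\frac1{1+t/L}\Big(1-\frac{\mathsf T_n(1-2t/T)}{\mathsf T_n(1+2/n^2)}\Big)$$
lies between $\frac23(1+t/L)^{-1}$ and $\frac43(1+t/L)^{-1}$ on $[0,T]$. Multiplying its fifth power by the Taylor polynomial gives a polynomial $\widetilde w$ of degree at most $15n$, with $cw\le\widetilde w\le Cw$ on $[0,T]$.

Let $Y=P\widetilde w$. Markov's inequality gives, on $[0,T]$ and for $i=0,1,2$,
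$$|Y^{(i)}|\le CL^{-i}\|P\|,\qquad|\widetilde w^{(i)}|\le CL^{-i}.$$
Hence $|Y|\ge c\|P\|$ on a subinterval of $[0,T]$ of length $cL$. If $C_0$ is large, this subinterval contains at least $cL/2$ integers $j\ge p$. This proves (i).

Part (ii) follows by differentiating $P=Y/\widetilde w$, since $\widetilde w\ge c$ on $[0,L]$. Part (iii) follows from Chebyshev's inequality, since $w\ge e^{-n}(1+n^2)^{-5}$ on $[0,T]$. ∎

**Lemma 11.** *There are universal $C_1,\Gamma_0$ with the following property. Let $a\ge0$, $V=(1+a)p^2$, $L\ge C_1\sqrt V$, $\Gamma\ge\Gamma_0$ and $s\ge\Gamma T$. Put*
$$A=a-\sum_{2\le j<p}\pi_j,\qquad B=pa-\sum_{2\le j<p}j\pi_j,\qquad M(x)=\Lambda(x)+A+B(x-1). \tag{10}$$
*Then there is a full $\xi_0\in\mathcal M(p,s)$ such that*
$$\xi_0(x)-M(x)=O\big((x-1)^{n+1}\big)\quad\text{as }x\to1, \tag{11}$$
*and*
$$|\xi_0''(1-y)-\Lambda''(1-y)|\le C\,(V+L^2e^{-\Gamma})\min(1,my)\qquad(0\le y\le1). \tag{12}$$

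*Proof.* On real polynomials of degree at most $n$, define
$$E_0(P)=AP(0)+B\big(P(1)-P(0)\big)+\sum_{2\le j<p}\pi_jP(j)-aP(p),\qquad E_1(P)=\sum_{j>s}\pi_jP(j).$$
By (10), $E_0$ vanishes on affine functions. Subtract from $P$ its affine interpolant at $0$ and $1$. By Lemma 10(ii),
$$|E_0(P)|\le V\max_{[0,p]}|P''|\le CVL^{-2}\|P\|.$$

Next, $\theta^j\le e^{-j/(2m)}=e^{-nj/(2T)}$. For any fixed $C$ and sufficiently large $\Gamma_0$, it follows that
$$\sum_{j>s}\pi_j(Cj/T)^n\le\sum_{j>s}\frac{e^{-j/(4m)}}j\le e^{-\Gamma}. \tag{13}$$
Put $\tau=V/L^2+e^{-\Gamma}$. By Lemma 10(iii), $|E_0(P)+E_1(P)|\le C\tau\|P\|$.

Lemma 10(i) and the Hahn–Banach theorem now give real numbers $e_j$, $p\le j\le T$, such that
$$E_0(P)+E_1(P)=\sum_{p\le j\le T}e_jP(j),\qquad|e_j|\le C\tau\,\frac{w(j)}L .$$
Since $w(j)/L\le\pi_j$, we have $|e_j|\le\pi_j/2$ when $C_1$ and $\Gamma_0$ are large. Thus
$$\xi_0(x)=ax^p+\sum_{j=p}^s\pi_jx^j+\sum_{p\le j\le T}e_jx^j$$
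is full. For $\deg P\le n$, its coefficients satisfy
$$\sum_jc_jP(j)=AP(0)+B\big(P(1)-P(0)\big)+\sum_{j\ge2}\pi_jP(j).$$
Taking $P(j)=\binom ji$, $0\le i\le n$, gives (11).

Finally, write $\xi_0-\Lambda=\sum_jd_jx^j$. We have
$$\sum_jj^i|d_j|\le C\tau L^i\qquad(i=2,3).$$
Indeed, $ax^p$ and the degrees below $p$ contribute at most $Vp^{i-2}$. The $e_j$ contribute at most $C\tau L^i$, by the decay of $w$. The degrees above $s$ are controlled by (13), since $(j/L)^3\le(Cj/T)^n$ there.

So on $[0,1]$ we have $|\xi_0''-\Lambda''|\le C\tau L^2$ and $|\xi_0'''-\Lambda'''|\le C\tau L^2m$. As $\xi_0''(1)=\Lambda''(1)$, this proves (12). ∎

### 4.3. The first gap

Without external field, the mixture must also admit a first gap starting at $0$. We arrange this through the choice of $a$. For $0<z\le m$, put
$$\ell_z(x)=\frac{1+z(1-x)}m,\qquad\eta_z=\eta_{\ell_z}.$$
In particular, $\ell_m=\ell$ and $\eta_m=\Lambda$.

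**Lemma 12.** *There are universal $p_0,C$ such that the following holds for $p\ge p_0$, $n\ge4$ and $s\ge C\,D(n,p)$. There exist $0<z<m$, a function $M$ with $M-\Lambda$ affine, and a full $\xi_0\in\mathcal M(p,s)$ satisfying (11), for which $g_0=\eta_z-\xi_0$ obeys*
$$g_0>0\text{ on }(0,1),\qquad g_0(1)=g_0'(1)=0,\qquad g_0'''(1)<0 .$$

*Proof.* Let
$$Q=p\log p,\qquad m=C_2\big(np\sqrt{\log p}+Q\big),\qquad L=m/n.$$
We first choose $C_2$ large, and then $\Gamma$ and $p_0$ large.

*Step 1: the choice of $z$.* For $z\in[m/2,m]$, let $v(y)=\eta_z''(1-y)-\Lambda''(1-y)$. Then
$$\frac{2m^2(m-z)y}{(1+my)^3}\le v(y)\le\frac{16m^2(m-z)y}{(1+my)^3}. \tag{14}$$
Set
$$A=\eta_z(1)-\Lambda(1)=\int_0^1y\,v(y)\,dy,\qquad B=\eta_z'(1)-\Lambda'(1)=\int_0^1v(y)\,dy.$$
For large $C_2$, (14) gives
$$\frac{m-z}4\le B\le8(m-z),\qquad0\le pA\le16p(m-z)\frac{\log(1+m)}m\le\frac{m-z}8 .$$
Thus $B-pA$ is zero at $z=m$, and is at least $m/16\ge Q$ at $z=m/2$. The sum $\sum_{2\le j<p}(p-j)\pi_j$ lies in $[cQ,Q]$, because $\theta^p\ge1/e$. By continuity, we can choose $z$ so that
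$$B-pA=\sum_{2\le j<p}(p-j)\pi_j .$$
For this $z$, we have $m-z\ge cQ$ and $A\le\log p$.

With $a=A+\sum_{2\le j<p}\pi_j\le2\log p$, the numbers $A$ and $B$ are exactly those in (10). Moreover, $V\le3p^2\log p$, so $L\geq C_1\sqrt V$ if $C_2\geq2C_1$. Lemma 11 therefore applies whenever
$$s\ge\Gamma nm=\Gamma C_2D(n,p).$$
By (11), the resulting $\xi_0$ satisfies $g_0(1)=g_0'(1)=0$ and $g_0'''(1)=2m^2(z-m)<0$.

*Step 2: positivity near $1$.* Since $L\le2C_2Q$, the right side of (12) is at most $\varepsilon_2Q^2\min(1,my)$, where
$$\varepsilon_2=C\Big(\frac1{\log p}+C_2^2e^{-\Gamma}\Big).$$
For $0<y\le4/Q$, we have $Qy\le4\min(1,my)$. By (12) and (14),
$$\begin{aligned}-g_0'(1-y)=\int_0^yg_0''(1-t)\,dt&\ge(m-z)\Big(\frac{my}{1+my}\Big)^2-\varepsilon_2Q^2y\min(1,my)\\&\ge(c-4\varepsilon_2)\,Q\min(1,my)^2 .\end{aligned}$$
This is positive when $\Gamma$ and $p_0$ are large. Hence $g_0>0$ on $[x_*,1)$, where $x_*=1-4/Q$.

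*Step 3: positivity on $(0,x_*]$.* On this interval, $zx/(1+z(1-x))\le Q/4$. Therefore
$$\frac{\eta_z(x)}{x\eta_z'(x)}=\chi\Big(\frac{zx}{1+z(1-x)}\Big)\ge\chi(Q/4)\ge\frac1p .$$
The last inequality holds for large $p_0$, since $\chi(Q/4)\sim4/p$. So $\eta_z(x)/x^p$ is nonincreasing on $(0,x_*]$, whereas $\xi_0(x)/x^p$ is nondecreasing. Their difference is positive at $x_*$, and hence on all of $(0,x_*]$. ∎

### 4.4. Proof of Theorem 2

We first show how to split the contact (11) into separate double zeros. Let $n=2r\geq4$ and $s\ge p+n$. Let $\xi_0$ be full and satisfy (11), with $M-\Lambda$ affine. Fix $\epsilon>0$ so small that
$$\bar\xi=\xi_0-\epsilon x^p(x-1)^n$$
is full. For small $t>0$, put $q_i=1-(r-i)t$, $1\le i\le r$. Let $M_t$ be any functions such that $M_t-M$ is affine and tends to $0$ as $t\to0$.

Let $H_t$, of degree less than $n$, match the values and first derivatives of $x^{-p}(M_t-\bar\xi)$ at $q_1,\dots,q_r$. By (11), the divided differences that define $H_t$ tend to $0$. So $\xi_t=\bar\xi+x^pH_t$ tends to $\bar\xi$ and is full for small $t$.

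Since $(M-\bar\xi)^{(n)}(1)=\epsilon\, n!$, we have $(M_t-\xi_t)^{(n)}>0$ on $[q_1,1]$ for small $t$. The interpolation remainder formula gives
$$M_t(x)-\xi_t(x)=\Theta_t(x)\prod_{i=1}^r(x-q_i)^2\qquad\text{on }[q_1,1], \tag{15}$$
with $\Theta_t$ continuous and positive.

*Proof of Theorem 2(i).* We may assume $p\ge p_0$. Indeed, replacing a smaller $p$ by $p_0$ shrinks $\mathcal M(p,s)$ and changes $D(k,p)$ by a bounded factor.

Take $r=k$, and take $z,m,M,\xi_0$ from Lemma 12 with $n=2k$. Define
$$\phi_t(x)=\begin{cases}\ell(q_1)+\frac zm(q_1-x),&0\le x\le q_1,\\ \ell(x),&q_1\le x\le1 .\end{cases}$$
Since $0<z<m$, this comes from an element of $\mathcal K$ with $\mathcal S=\{0,q_1,1\}$.

On $[q_1,1]$, the function $\eta_{\phi_t}$ equals $\Lambda$ plus an affine function; call this sum $M_t$. As $t\to0$, $\phi_t\to\ell_z$ uniformly. Hence
$$M_t(1)\to\eta_z(1)=M(1),\qquad M_t'(1)\to\eta_z'(1)=M'(1).$$
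Construct $\xi_t$ as above and put $g_t=\eta_{\phi_t}-\xi_t$. On $[q_1,1]$, this function is given by (15). In particular, $g_t(q_1)=g_t'(q_1)=0<g_t''(q_1)$.

On $[0,q_1]$, $g_t$ agrees with the function obtained by extending the first affine piece of $\phi_t$ to all of $[0,1]$. That function converges in $C^3[0,1]$ to
$$\bar g=g_0+\epsilon x^p(1-x)^n.$$
We have $\bar g>0$ on $(0,1)$, $\bar g''(0)=\ell_z(0)^{-2}>0$, and $\bar g'''(1)<0$.

Choose $x_1<1$ with $\bar g'''<0$ on $[x_1,1]$. For small $t$, the function $g_t''$ decreases on $[x_1,q_1]$ to the positive value $g_t''(q_1)$. So $g_t>0$ on $[x_1,q_1)$. On $(0,x_1]$, positivity follows from $C^2$ convergence and $g_t(0)=g_t'(0)=0$.

Thus Lemma 9 applies with $h=0$ and $Z=\{0,q_1,\dots,q_k\}$. ∎

*Proof of Theorem 2(ii).* Take $r=k+1$. Apply Lemma 11 with $n=2r$, $a=0$, $L=C_1p$ and $\Gamma=\Gamma_0$. This requires only $s\ge Ck^2p$. Construct $\xi_t$ with $M_t=M$, and put $\phi=\min(\ell,\ell(q_1))$.

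By (15), $\xi_t''(q_1)<\ell(q_1)^{-2}$. Since $\xi_t''$ is increasing, $\xi_t''<\phi^{-2}$ on $[0,q_1]$. Define $h>0$ by
$$h^2=\int_0^{q_1}\big(\phi(x)^{-2}-\xi_t''(x)\big)\,dx.$$
Form $g$ as in (2) with the mixture $\xi_t$, choosing $b$ so that $g(q_1)=0$. Then $g'(q_1)=0$ and $g$ is strictly convex on $[0,q_1]$, so $g>0$ on $[0,q_1)$. On $[q_1,1]$, we have $g=M-\xi_t$. Lemma 9 applies with $Z=\{q_1,\dots,q_{k+1}\}$. ∎

*Proof of Corollary 3.* A suitable multiple of $x^p$ is 1-RSB at the given $\beta$ with $h=0$; see [5, Proposition 3] and [10]. Hence $K_\beta^*\ge K_\beta\ge1$. The remaining bounds follow by solving the inequalities of Theorems 1 and 2 for $k$. ∎

## References

[1] P. M. Aronow and P. Lopatto. Replica symmetry breaking at arbitrary depth. arXiv:2609.05317.

[2] A. Auffinger and Q. Zeng. Existence of two-step replica symmetry breaking for the spherical mixed $p$-spin glass at zero temperature. arXiv:1802.02991.

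[3] A. Auffinger and Y. Zhou. The spherical $p+s$ spin glass at zero temperature. arXiv:2209.03866.

[4] P. Borwein, T. Erdélyi and G. Kós. Littlewood-type problems on $[0,1]$. *Proc. London Math. Soc.* 79 (1999), 22–46.

[5] W.-K. Chen and A. Sen. Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. *Comm. Math. Phys.* 350 (2017), 129–173. arXiv:1512.08492.

[6] A. Crisanti and L. Leuzzi. Amorphous-amorphous transition and the two-step replica symmetry breaking phase. arXiv:0705.3175.

[7] A. Crisanti and H.-J. Sommers. The spherical $p$-spin interaction spin glass model: the statics. *Z. Phys. B* 87 (1992), 341–354.

[8] A. Jagannath and I. Tobasco. Bounding the complexity of replica symmetry breaking for spherical spin glasses. arXiv:1607.02134; published version in *Proc. Amer. Math. Soc.* 146 (2018).

[9] M. Talagrand. Multiple levels of symmetry breaking. *Probab. Theory Related Fields* 117 (2000), 449–466.

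[10] M. Talagrand. Free energy of the spherical mean field model. *Probab. Theory Related Fields* 134 (2006), 339–382.

[11] Y. Zhou. The spherical mixed $p$-spin glass at zero temperature. arXiv:2303.04943.
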